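# Pricing a Single Switch: A Two-Point Formula for the Dynamic Regret of Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it costs, in adversarial linear bandits, to compete with a comparator that moves from a point $a$ to a point $b$. Switching regret charges every move one unit. We show that the right charge is the least second moment with which one random action, whose mean is near the midpoint of $a$ and $b$, can estimate the difference of their losses.

Our result covers every symmetric convex domain, every convex domain under affine losses, and any metric for measuring movement. Against an adaptive adversary, the minimax regret under a path-length budget is determined by the single worst pair of points. The lower bound holds with a universal constant. The upper bound loses only logarithmic factors and $\sqrt{d\log N}$, where $d$ is the dimension and $N$ is a covering number.

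As a consequence, the shape of the domain changes the exponent of the regret. For path length $P$ and horizon $T$, every rate $T^{1-\alpha}P^{\alpha}$ with $2/5\le\alpha\le1/2$ is minimax optimal up to logarithms on some planar domain, for adaptive and oblivious adversaries alike.

## 1 Introduction

We study adversarial linear bandits with a moving comparator. Luo, Zhang, Zhao and Zhou (2022) showed how to combine many bandit algorithms at a cost logarithmic in their number. This gave them the optimal regret $\tilde O(\sqrt{dST})$ on $\ell_p$ balls, $p\in(1,2]$, against comparators that are constant on each of $S$ intervals.

Their bound charges a tiny adjustment as much as a jump across the ball. With full information there is a standard refinement: in fixed dimension, path length $P\le T$ costs $\Theta(\sqrt{(1+P)T})$ whatever the shape of the domain. With bandit feedback the shape ought to matter, because a learner that stays near the boundary has little room to explore. This leads to our question: *what fraction of a full switch does a move from $a$ to $b$ cost?*

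In Section 3 we define a price $h_\gamma(a,b)\in[0,1]$, where $\gamma$ is the loss per round that the learner is willing to give up. Let comparators lie in a set $\mathcal U$ and have path length at most $P$ in a metric $\rho$. Put
$$S_\gamma=\sup_{a\ne b\in\mathcal U}h_\gamma(a,b)\Big(1+\frac{P}{\rho(a,b)}\Big),\qquad \Phi=\inf_{\gamma\in(0,1]}\Big\{\gamma T+\sqrt{S_\gamma T}\Big\}.\tag{1}$$
Thus $S_\gamma$ is the largest total price of going back and forth between two points. Our main result (Theorems 3 and 4) is that the minimax regret against adaptive adversaries satisfies
$$\frac{\Phi}{600}\ \le\ \mathrm{Reg}^*\ \le\ O\Big(\sqrt{d\log(NT)}\,\log^{3/2}T\Big)\cdot\Phi,\tag{2}$$
where $N$ is the covering number of $\mathcal U$ at radius $P/(2T)$.

For path length in the norm of the domain and $P\ge1/T$, the ratio of the two sides is $O(d\log^2T)$. The factor $d$ cannot be removed, since some domains have static regret $\Omega(d\sqrt T)$ (Dani et al., 2007; Shamir, 2015).

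Section 4 gives the algorithm, and Section 5 evaluates the formula. On the $\ell_p$ ball, a switch of length $s$ across a coordinate axis has price about $s^{2-p}$ as $\gamma\to0$. For ordinary path length, the exponent of $T$ depends on the domain and takes every value in $[1/2,3/5]$. These exponents also hold for oblivious adversaries, although we show that (2) does not hold for them in general.

**High-level ideas.** For the lower bound, convex duality turns the price into two losses. One distinguishes $a$ from $b$, and the other penalizes every action in proportion to what it reveals about the first.

The upper bound is harder. The best experiment depends on the pair, the comparator may move at all scales at once, and the learner has one action per round. We arrange learners in a tree, with learning rates doubling at each level. The algorithm draws a node, draws two leaves below it, and plays the experiment that best tells them apart. This barely changes its mean action, and it gives every level enough information *on average*. A bias then converts the average guarantee into one for the nodes that the comparator uses. The bias is too large for the deep learning rates, so we apply it before playing, through a fixed point.

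**Related work.** Path-length regret is due to Zinkevich (2003), and its optimal full-information rate to L. Zhang et al. (2018). Wang et al. (2026) derive such rates from switching regret.

For bandits on a general bounded domain, the best earlier bounds we know treat convex losses. They scale as $T^{3/4}$ (Zhao et al., 2021) and as $T^{2/3}P^{1/3}$ (Liu et al., 2025). For unconstrained linear bandits, Rumi et al. (2026) obtain $\sqrt{ST}$ and Jacobsen et al. (2026) obtain $\sqrt{PT}$. We know of no earlier characterization that applies domain by domain.

We assume that $P$ is known. Optimal adaptation to an unknown number of switches is impossible against adaptive adversaries (Marinov and Zimmert, 2021), though possible for oblivious multi-armed bandits (M. Zhang, 2026).

Several ingredients come from earlier work.

- Sharing one estimator among many learners and cancelling their variance by a bias is the recipe of Luo et al. (2022). The estimator is from Dani et al. (2007), and Bartlett et al. (2008) use a similar bias.
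- Chaining exponential weights goes back to Cesa-Bianchi and Lugosi (1999). See also Cesa-Bianchi et al. (2017) and the nested weights of Martin et al. (2022).
- Our update uses the influence function of Catoni (2012) and the fixed share of Herbster and Warmuth (1998).
- The price is a $c$-optimal design problem (Elfving, 1952) with a constraint on the mean. Two-point moduli play a similar role in estimation (Donoho and Liu, 1991).
- Lower bounds that trade exploration cost against information appear in Rusmevichientong and Tsitsiklis (2010) and Shamir (2015). Our adversary subtracts the learner's current estimate from its signal, as in feedback coding (Schalkwijk and Kailath, 1966).

## 2 Problem Setup and Notations

**Problem setup.** The domain $\mathcal X\subset\mathbb R^d$ is compact and convex and spans $\mathbb R^d$. We assume that it is either *symmetric* ($\mathcal X=-\mathcal X$) or *flat* ($\langle n,x\rangle=1$ on $\mathcal X$ for some $n$). Norm balls are symmetric and the simplex is flat. Affine losses on any convex body $K$ are linear losses on the flat domain $K\times\{1\}$.

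Let $\|\ell\|_*=\max_{x\in\mathcal X}|\langle\ell,x\rangle|$. Its dual norm $\|\cdot\|$ has unit ball $\mathrm{conv}(\mathcal X\cup-\mathcal X)$.

The game has $T\ge2$ rounds. In round $t$ the adversary picks $\ell_t$ with $\|\ell_t\|_*\le1$. At the same time the learner picks $x_t\in\mathcal X$, and then observes only $\langle\ell_t,x_t\rangle$. An *adaptive* adversary may use $x_1,\dots,x_{t-1}$ and private randomness. An *oblivious* one fixes all losses in advance.

Fix $\mathcal U\subseteq\mathcal X$ with at least two points, a metric $\rho$ on $\mathcal U$, and $P>0$. The regret is
$$\mathrm{Reg}=\sup\Big\{\sum_{t=1}^T\langle\ell_t,x_t-u_t\rangle\ :\ u_t\in\mathcal U,\ \sum_{t=2}^T\rho(u_t,u_{t-1})\le P\Big\}.$$
We write $\mathrm{Reg}^*$ and $\mathrm{Reg}^{\rm obl}\le\mathrm{Reg}^*$ for the minimax values of $\mathbb E[\mathrm{Reg}]$ against the two kinds of adversary. The discrete metric gives switching regret.

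**Notations.** For a pair $a,b$, we always write $y=(a+b)/2$ and $z=(a-b)/2$. For a distribution $\nu$ on $\mathcal X$, let $M(\nu)=\mathbb E_{x\sim\nu}[xx^\top]$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$.

## 3 The Price of a Switch

Suppose the learner believes that the comparator is $a$ or $b$, with equal odds. To hedge, it should play near $y$ on average. To learn which point is better, it should estimate $\langle\ell,z\rangle$. The price measures the conflict between these aims.

**Definition.** An *experiment* is a finitely supported random pair $(x,W)\in\mathcal X\times\mathbb R$. For $a,b\in\mathcal X$ and $\gamma\ge0$, let
$$h_\gamma(a,b)=\min\Big\{\mathbb E[W^2]\ :\ \|\mathbb E[x]-y\|\le\gamma,\ \ \|\mathbb E[Wx]-z\|\le\gamma\Big\}.$$

The second constraint says that $W\langle\ell,x\rangle$ estimates $\langle\ell,z\rangle$ with bias at most $\gamma$. Two lemmas make the price easy to evaluate. All proofs for this section are in Appendix A.

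**Lemma 1.** Let $\gamma\in(0,1]$.

(a) We have $(\|z\|-\gamma)_+^2\le h_\gamma(a,b)\le\min\{1,\ 2\|z\|^2/\gamma\}$.

(b) If $\pi_a,\pi_b$ are finitely supported distributions on $\mathcal X$ with means within $\gamma$ of $a$ and $b$ respectively, then $h_\gamma(a,b)\le\frac12\|\pi_a-\pi_b\|_1$.

A *certificate* is a vector $v$ and an affine function $A(x)=A(0)+\langle\theta,x\rangle$ such that $\langle v,x\rangle^2\le A(x)$ on $\mathcal X$. Geometrically, it is a parabolic cylinder containing the domain.

**Lemma 2.** The minimum defining $h=h_\gamma(a,b)$ is attained. Every certificate satisfies
$$\big(\langle v,z\rangle-\gamma\|v\|_*\big)_+^2\le h\cdot\big(A(y)+\gamma\|\theta\|_*\big).$$
If $\gamma>0$ and $h>0$, some certificate has $\langle v,z\rangle-\gamma\|v\|_*=A(y)+\gamma\|\theta\|_*=h$.

**A toy example.** Take the simplex, that is, multi-armed bandits, and omit arms with $y_i=0$. Consider the experiment that pulls arm $i$ with probability $y_i$ and sets $W=z_i/y_i$. It is matched by the certificate $v_i=z_i/y_i$, $A(x)=\sum_iv_i^2x_i$. Therefore
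$$h_0(a,b)=\frac12\sum_i\frac{(a_i-b_i)^2}{a_i+b_i},$$
which is the squared Hellinger distance up to a constant factor. Moving mass $\delta$ between two heavily used arms has price about $\delta^2$. Moving it to an unused arm has price about $\delta$.

Let $\Phi^{\rm obl}$ be defined as in (1), with $h_\gamma^2$ in place of $h_\gamma$.

**Theorem 3.** For all $\mathcal X,\mathcal U,\rho,P$ and $T$, we have $\mathrm{Reg}^*\ge\Phi/600$ and $\mathrm{Reg}^{\rm obl}\ge\Phi^{\rm obl}/600$.

## 4 Corralling a Tree of Bandits

We now show that arbitrary comparators are essentially no harder than those that use two points. Fix $\gamma\in(0,1]$ with $0<S_\gamma<\infty$. If $S_\gamma=0$, Lemma 1(a) shows that any fixed point of $\mathcal U$ has regret at most $2\gamma T$.

**The tree.** Let $J=\lceil\log_2T\rceil$ and $r_j=2^{-j}P$. Let $\mathcal N\subseteq\mathcal U$ be a $P/(2T)$-net of finite size $N$. It is also an $r_J$-net.

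A *leaf* is a tuple $(c_1,\dots,c_J)\in\mathcal N^J$ with $\rho(c_j,c_J)\le3r_j$ for all $j$, and it stands for the point $c_J$. The *nodes* are the prefixes of leaves. The root is $\varnothing$, and $\omega^-$ is the parent of $\omega$.

By (1), $h_\gamma(a,b)\le S_\gamma\min\{1,\rho(a,b)/P\}$ on $\mathcal U$. Hence
$$h_\gamma(a,b)\le12\cdot2^{-j}S_\gamma\quad\text{for leaves }a,b\text{ below a common node of depth }j-1.\tag{3}$$

A *policy* $q$ assigns to each internal node a distribution on its children, where $q(\omega)$ is the probability of moving from $\omega^-$ to $\omega$. Walking down from $\omega$ gives a random point, with law $q_\omega$ and mean $\mu(\omega)$. Nodes of depth $j$ are weighted with learning rate $\eta_j=2^j\eta$.

**Step 1: exploration.** For $a,b\in\mathcal N$, fix an optimal experiment $(x,W)$. Let $\nu_{ab}$ be the law of $x$, and let $\zeta_{ab}=2\mathbb E[Wx]$. Make these choices so that $\nu_{ba}=\nu_{ab}$ and $\zeta_{ba}=-\zeta_{ab}$. The definition and Cauchy–Schwarz give
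$$\|\zeta_{ab}-(a-b)\|\le2\gamma,\qquad\zeta_{ab}\zeta_{ab}^\top\preceq4h_\gamma(a,b)\,M(\nu_{ab}).\tag{4}$$

Given $q$ and $1\le j\le J$, define $\nu^j$ as follows. Walk from the root to a node of depth $j-1$, continue twice independently to points $a$ and $b$, and sample from $\nu_{ab}$. Let $\nu^0$ be uniform on a basis of $\mathbb R^d$ contained in $\mathcal X$. Set
$$\nu=\frac\gamma2\,\nu^0+\Big(1-\frac\gamma2\Big)\frac1J\sum_{j=1}^J\nu^j,\qquad M=M(\nu)\succ0.$$
The mean of $\nu$ is within $2\gamma$ of $\mu(\varnothing)$.

**Step 2: the bias.** For a node $\omega$ of depth $j\ge1$, let $\zeta(\omega)=\mathbb E[\zeta_{ab}]$ with independent $a\sim q_{\omega^-}$ and $b\sim q_\omega$. This vector is within $2\gamma$ of $\mu(\omega^-)-\mu(\omega)$. So $\langle\ell,\zeta(\omega)\rangle$ is approximately the advantage of $\omega$ over its parent. Define
$$V(\omega)=\zeta(\omega)^\top M^{-1}\zeta(\omega),\qquad\bar V(f)=\sum_{\omega:\,\omega^-=f}q(\omega)V(\omega),\qquad\beta(\omega)=\frac{\eta_j}{2}\big(V(\omega)+\bar V(\omega^-)\big).$$
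The bias $\beta=\beta[q]$ is continuous in $q$.

**Step 3: applying the bias in advance.** The *tilt* of a strictly positive policy $p$ by $\beta$ is the policy
$$q(\omega)=p(\omega)\exp\big(\eta_j[\beta(\omega)+G(\omega)-G(\omega^-)]\big)\qquad(\omega\text{ of depth }j).\tag{5}$$
Here $G$ vanishes at the leaves and is determined from the bottom up by normalization. The map from $q$ to the tilt of $p$ by $\beta[q]$ is continuous on a product of simplices. By Brouwer's theorem it has a fixed point, and we take the lexicographically smallest one.

> **Algorithm 1.** Let $F(s)=1+s+s^2/2$, and let $p_1$ be uniform on the children of each node. For $t=1,\dots,T$:
>
> 1. Find $q_t$ equal to the tilt of $p_t$ by $\beta[q_t]$. A subscript $t$ marks the quantities built from $q_t$.
> 2. Play $x_t\sim\nu_t$ and set $\hat\ell_t=M_t^{-1}x_t\langle\ell_t,x_t\rangle$.
> 3. For each $\omega$ of depth $j\ge1$, set $\tilde p_t(\omega)\propto q_t(\omega)F\big(\eta_j\langle\hat\ell_t,\zeta_t(\omega)\rangle\big)$, normalized among siblings.
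> 4. Set $p_{t+1}(\omega)=(1-1/T)\,\tilde p_t(\omega)+p_1(\omega)/T$.

Appendix B proves the following guarantee.

**Theorem 4.** Let $L=\log(JN^JT^2)$ and $\eta=\sqrt{L/(24dS_\gamma T)}$. Against every adaptive adversary, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Reg}]\le6J\gamma T+43J\sqrt{dLS_\gamma T}.$$
Consequently $\mathrm{Reg}^*\le43J\sqrt{dL}\;\Phi$.

Together with Theorem 3, this proves (2).

## 5 Consequences for Particular Domains

The proofs for this section are in Appendix C.

### 5.1 Small switches on $\ell_p$ balls

The rate of Luo et al. is the same for all $p\in(1,2]$. The cost of a small switch is not.

**Corollary 5.** Let $\mathcal X$ be the unit $\ell_p$ ball, with $p\in(1,2]$ and $d\ge2$ fixed. For $s\in(0,1)$, let $\mathcal U$ consist of the two boundary points $(1-s^p)^{1/p}e_1\pm se_2$. Allow $S-1\ge1$ switches. Then, uniformly in $s$ and $S$,
$$\mathrm{Reg}^*=\tilde\Theta\Big(\min\Big\{\sqrt{s^{2-p}ST},\ \ (s^2S)^{1/3}T^{2/3},\ \ sT\Big\}\Big).$$

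On the Euclidean ball, these switches cost as much as arbitrary ones as soon as $s\ge(S/T)^{1/4}$.

### 5.2 The shape of the domain sets the exponent

Call $\mathcal X$ *curved* if its affine hull has dimension at least two and, within that hull, some boundary point has both an inner and an outer tangent Euclidean ball. Every $\ell_p$ ball with $1<p<\infty$ and $d\ge2$ is curved at $d^{-1/p}(1,\dots,1)$.

For real $k>2$, let $\mathcal X_k\subset\mathbb R^2$ be the closed convex hull of the points $(\pm2^{-i},\pm(1-2^{-ki}))$, $i=0,1,2,\dots$

**Corollary 6.** Fix $\mathcal X$, and let $\mathcal U=\mathcal X$, $\rho(a,b)=\|a-b\|$ and $1\le P\le T$. Both $\mathrm{Reg}^*$ and $\mathrm{Reg}^{\rm obl}$ are $\tilde\Theta(T^{1-\alpha}P^\alpha)$, where

- $\alpha=1/2$ if $\mathcal X$ is a polytope;
- $\alpha=k/(2k+1)$ if $\mathcal X=\mathcal X_k$;
- $\alpha=2/5$ if $\mathcal X$ is curved.

Every domain has a rate between the first and the last.

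### 5.3 The role of adaptivity

For a particular pair of points, the two kinds of adversary can be far apart.

**Corollary 7.** In the two-armed bandit, let $\mathcal U=\{e_1,\ (1-\delta)e_1+\delta e_2\}$ with $\delta=T^{-1/3}$, and allow $T^{2/3}$ switches. Then $\mathrm{Reg}^*=\Theta(T^{2/3})$, whereas $\mathrm{Reg}^{\rm obl}=\tilde O(\sqrt T)$.

## 6 Conclusion and Discussions

The dynamic regret of linear bandits against adaptive adversaries reduces to a one-round design problem for two points. Three questions remain open.

First, against oblivious adversaries we only place the price between $h_\gamma^2$ and $h_\gamma$. This suffices for Corollary 6 but is not a general characterization. Second, formula (1) does not resolve the dependence on $d$, so it does not replace the $\sqrt d$ bound of Luo et al. on $\ell_p$ balls. Third, Algorithm 1 is not computationally efficient, and we do not know whether an efficient algorithm can match it.

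## Appendix A: Omitted Details for Section 3

### A.1 Proof of Lemma 1

For (b), draw $x$ from $(\pi_a+\pi_b)/2$ and let $W=\frac{\pi_a(x)-\pi_b(x)}{\pi_a(x)+\pi_b(x)}$. This experiment is feasible, and $\mathbb E W^2\le\mathbb E|W|=\frac12\|\pi_a-\pi_b\|_1$. Taking point masses gives $h_\gamma\le1$.

The lower bound in (a) follows from $\|z\|-\gamma\le\|\mathbb E[Wx]\|\le\mathbb E|W|$.

For the remaining bound, write $z=\|z\|(\lambda x'-(1-\lambda)x'')$ with $x',x''\in\mathcal X$ and $\lambda\in[0,1]$. Play $x'$ and $x''$ with probabilities $\lambda\gamma/2$ and $(1-\lambda)\gamma/2$, with $W=2\|z\|/\gamma$ and $W=-2\|z\|/\gamma$ respectively. Otherwise play $y$ with $W=0$. This experiment is feasible and has $\mathbb E W^2=2\|z\|^2/\gamma$. ∎

### A.2 Proof of Lemma 2

For a feasible experiment and a certificate,
$$\langle v,z\rangle-\gamma\|v\|_*\le\mathbb E[W\langle v,x\rangle]\le\sqrt{\mathbb E W^2\cdot\mathbb E A(x)},$$
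and $\mathbb E A(x)\le A(y)+\gamma\|\theta\|_*$. This proves the inequality.

The set $\mathcal K=\mathrm{conv}\{(x,xx^\top):x\in\mathcal X\}$ is compact and convex. So is $\mathcal M=\{M:(m,M)\in\mathcal K\text{ for some }m\text{ with }\|m-y\|\le\gamma\}$.

Fix a law of $x$ with second moment $M$. By least squares, the smallest $\mathbb E W^2$ subject to $\mathbb E[Wx]=z'$ is $\sup_v\{2\langle v,z'\rangle-v^\top Mv\}$. This expression is lower semicontinuous in $(M,z')$, so its minimum $h$ over $M\in\mathcal M$ and $\|z'-z\|\le\gamma$ is attained. Sion's minimax theorem gives
$$h=\sup_v\{2g_1(v)-g_2(v)\},\qquad g_1(v)=\langle v,z\rangle-\gamma\|v\|_*,\quad g_2(v)=\max_{M\in\mathcal M}v^\top Mv.$$

If $\gamma>0$, then $\mathcal M$ contains a positive definite matrix, so a maximizer $v$ exists. The functions $g_1$ and $g_2$ are positively homogeneous of degrees one and two. Optimality under scaling therefore gives $g_1(v)=g_2(v)=h$.

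Applying Sion's theorem on $\mathcal K$ to dualize the constraint on the mean gives
$$g_2(v)=\inf_\theta\Big\{\max_{x\in\mathcal X}\big[\langle v,x\rangle^2-\langle\theta,x-y\rangle\big]+\gamma\|\theta\|_*\Big\}.$$
The objective is continuous and at least $\gamma\|\theta\|_*$, so a minimizer $\theta$ exists. Let $A$ have linear part $\theta$, with $A(y)$ equal to the inner maximum. Then $(v,A)$ is the required certificate. ∎

### A.3 Proof of Theorem 3

We may assume $\Phi>0$. Since $h_1=0$, we have $\Phi\le T$. Put $\gamma=\Phi/(2T)$. Then (1) gives $S_\gamma\ge\gamma^2T$, so some $a\ne b$ in $\mathcal U$ satisfy
$$h\cdot\big(1+P/\rho(a,b)\big)\ge\gamma^2T/2,\qquad\text{where }h=h_\gamma(a,b).\tag{6}$$
Take the certificate from Lemma 2 and put $g=\langle v,z\rangle$. Each of $h$, $A(y)$, $\gamma\|\theta\|_*$ and $\gamma\|v\|_*$ is at most $g$.

**Noise directions.** Let $\bar v=v/\|v\|_*$. If $\mathcal X$ is flat, take $n$ from the definition of flatness. If it is symmetric, take $n=-\theta/\|\theta\|_*$, or $n=0$ when $\theta=0$. We claim that
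$$\langle v,x\rangle^2\le4A(x)\max\{\langle n,x\rangle^2,\langle\bar v,x\rangle^2\}\qquad(x\in\mathcal X).\tag{7}$$
This is clear if $\langle n,x\rangle\ge1/2$. Otherwise $\mathcal X$ is symmetric. Nonnegativity of $A$ then gives $A(0)\ge\|\theta\|_*$, so $A(x)\ge A(0)/2$. Averaging the certificate inequality at opposite points gives $A(0)\ge\|v\|_*^2$. Hence $\langle v,x\rangle^2\le2A(x)\langle\bar v,x\rangle^2$, proving (7).

**The adversary.** Let $\epsilon=\gamma/(150g)$. Divide time into blocks of length $m=\lceil1/(2600g\epsilon^2)\rceil$, the last possibly shorter. For each block draw a fresh uniform sign $\sigma$ and use the comparator $u=y+\sigma z\in\{a,b\}$. Play
$$\ell_t=\epsilon\Big(\frac\theta2-(\sigma-\hat\sigma_t)\,v\Big)+\frac14\big(\xi_tn+\xi_t'\bar v\big).\tag{8}$$
The variables $\xi_t,\xi_t'$ are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. The number $\hat\sigma_t$ is the posterior mean of $\sigma$ given the earlier actions and observed losses.

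The adversary computes $\hat\sigma_t$ recursively by Bayes' rule, which does not require knowing the learner's strategy. We may therefore condition on the learner's randomness and treat the learner as deterministic.

The losses are legal, since $\|\ell_t\|_*\le\frac1{300}+\frac2{150}+\frac12<1$. By (6), the number $K$ of switches satisfies
$$K<\frac Tm\le\frac{2600\,\gamma^2T}{150^2\,g}\le\frac12\Big(1+\frac P{\rho(a,b)}\Big).$$
As $K$ is an integer, $K\rho(a,b)\le P$. So the comparator is legal too.

**Information.** Given the past, the laws of the next observation under $\sigma=\pm1$ differ by a shift $\tau=2\epsilon\langle v,x_t\rangle$. If $\tau=0$, the posterior does not move. Otherwise these laws have densities $f_\pm$. With $w=(1+\hat\sigma_t)/2$, Bayes' rule shows that the conditional second moment of $\hat\sigma_{t+1}-\hat\sigma_t$ is
$$4w^2(1-w)^2\int\frac{(f_+-f_-)^2}{wf_++(1-w)f_-}\le\int\frac{(f_+-f_-)^2}{f_++f_-}\le2\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2.$$

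The observation noise is distributed as $\lambda\xi$ plus an independent term, where $\lambda=\frac14\max\{|\langle n,x_t\rangle|,|\langle\bar v,x_t\rangle|\}$. Adding independent noise cannot increase the last integral. The square root of the density of $\xi$ has a derivative of squared $L^2$ norm $\pi^2/4$. The last integral is therefore at most $\pi^2\tau^2/(4\lambda^2)$, which is at most $64\pi^2\epsilon^2A(x_t)$ by (7).

Within a block, $\hat\sigma_t$ is a martingale starting at zero. Write $D=\mathbb E\sum_tA(x_t)$, with the sum over that block. Since $128\pi^2<1300$,
$$\sum_t\mathbb E\hat\sigma_t^2\le1300\,(m-1)\,\epsilon^2D.\tag{9}$$

**Regret.** The variable $\sigma-\hat\sigma_t$ has mean zero given the past, and $\mathbb E A(u)=A(y)\le g$. Hence
$$\mathbb E\langle\ell_t,x_t-u\rangle=\epsilon\Big[\frac{\mathbb E A(x_t)-A(y)}2+g\big(1-\mathbb E\hat\sigma_t^2\big)\Big]\ge\epsilon\Big[\frac g2+\frac{\mathbb E A(x_t)}2-g\,\mathbb E\hat\sigma_t^2\Big].$$
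By (9) and the choice of $m$, the last two terms have a nonnegative sum over each block. The expected regret is thus at least $\epsilon gT/2=\Phi/600$.

**Oblivious adversaries.** Put $\gamma=\Phi^{\rm obl}/(2T)$, so that some pair satisfies (6) with $h^2$ in place of $h$. Delete $\hat\sigma_t$ from (8), which makes the losses independent of the learner. Take $m=\lceil1/(5200\epsilon^2)\rceil$. Then
$$K<\frac{5200\,\gamma^2T}{150^2g^2}\le\frac12\Big(1+\frac P{\rho(a,b)}\Big),$$
and (9) holds as before. Using $\hat\sigma_t\langle v,x_t\rangle\le\hat\sigma_t^2+A(x_t)/4$, we get
$$\mathbb E\langle\ell_t,x_t-u\rangle=\epsilon\Big[\frac{\mathbb E A(x_t)-A(y)}2+g-\mathbb E[\hat\sigma_t\langle v,x_t\rangle]\Big]\ge\epsilon\Big[\frac g2+\frac{\mathbb E A(x_t)}4-\mathbb E\hat\sigma_t^2\Big].$$
The last two terms again have a nonnegative sum over each block. So the expected regret is at least $\Phi^{\rm obl}/600$, and by averaging some fixed loss sequence achieves this. ∎

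## Appendix B: Omitted Details for Section 4

Here $\mathbb E_t$ conditions on the past and on $\ell_t$. In a statement about a node, $j$ denotes its depth.

### B.1 Regret decomposition

Fix a comparator sequence of length at most $P$, possibly chosen in hindsight. Let $s_t$ be its length up to round $t$.

A *level-$j$ piece* is a maximal interval of rounds on which $\max\{1,\lceil s_t/r_j\rceil\}$ is constant. There are at most $2^j$ such pieces, and each level refines the previous one. Comparators within one level-$j$ piece are at distance at most $r_j$.

Let $c_{t,j}$ be the net point nearest to the first comparator of the level-$j$ piece containing $t$, with ties broken in a fixed way. Then $\rho(c_{t,j},c_{t,J})\le r_j+2r_J\le3r_j$, so $(c_{t,1},\dots,c_{t,J})$ is a leaf. Its prefix $\omega_{t,j}$ of length $j$ is constant on each level-$j$ piece.

We have $\rho(c_{t,J},u_t)\le2r_J\le2P/T$, so the price of this pair is at most $2S_\gamma/T$. Lemma 1(a) then gives $\|c_{t,J}-u_t\|\le2\gamma+3\sqrt{S_\gamma/T}$.

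Now telescope $\mu_t$ from the root to this leaf. Steps 1 and 2 lose $2\gamma$ at the root and $2\gamma$ on each edge. Therefore
$$\langle\ell_t,\mathbb E_tx_t-u_t\rangle\le\sum_{j=1}^J\langle\ell_t,\zeta_t(\omega_{t,j})\rangle+(2J+4)\gamma+3\sqrt{S_\gamma/T}.\tag{10}$$

### B.2 Bounding the bias

**Lemma 8.** For every round and every path $\omega_1,\dots,\omega_J$ from the root to a leaf,
$$\sum_j\beta_t(\omega_j)\le96\,\eta S_\gamma Jd+\sum_j\frac1{\eta_j}\log\frac{q_t(\omega_j)}{p_t(\omega_j)}.$$

*Proof.* Drop the subscript $t$. Taking logarithms in (5) and telescoping gives
$$\sum_j\beta(\omega_j)=G(\varnothing)+\sum_j\frac1{\eta_j}\log\frac{q(\omega_j)}{p(\omega_j)}.$$
Average this identity over a path drawn from $q$. Each logarithm averages to a conditional relative entropy, which is nonnegative. Hence
$$G(\varnothing)\le\mathbb E_q\sum_j\beta(\omega_j)=\sum_j\eta_j\,\mathbb E_q\bar V(\omega_{j-1}).$$

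Let $f$ have depth $j-1$, and draw $a,b\sim q_f$ independently. By Jensen's inequality, (3) and (4),
$$\bar V(f)\le\mathbb E\big[\zeta_{ab}^\top M^{-1}\zeta_{ab}\big]\le48\cdot2^{-j}S_\gamma\,\mathbb E\,\mathrm{tr}\big(M^{-1}M(\nu_{ab})\big).$$
Averaging over $f$ turns $M(\nu_{ab})$ into $M(\nu^j)$. Since $\sum_{j=1}^JM(\nu^j)\preceq2JM$,
$$G(\varnothing)\le48\,\eta S_\gamma\sum_j\mathrm{tr}\big(M^{-1}M(\nu^j)\big)\le96\,\eta S_\gamma Jd.\qquad∎$$

### B.3 Bounding the regret at each node

**Lemma 9.** Define
$$Y=\max_{\omega,I}\sum_{t\in I}\Big[\eta_j\big(\langle\ell_t,\zeta_t(\omega)\rangle-\beta_t(\omega)\big)-\log\frac{\tilde p_t(\omega)}{q_t(\omega)}\Big],$$
where $\omega$ ranges over non-root nodes and $I$ over intervals, including the empty one. Then $Y\ge0$ and $\mathbb E Y\le2L$.

*Proof.* Put $R(\omega)=\eta_j\langle\hat\ell_t,\zeta_t(\omega)\rangle$. Then
$$\mathbb E_tR(\omega)=\eta_j\langle\ell_t,\zeta_t(\omega)\rangle,\qquad\mathbb E_tR(\omega)^2\le\eta_j^2V_t(\omega).$$
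The function $F$ is positive and $F(s)F(-s)=1+s^4/4\ge1$. Hence
$$\mathbb E_t\frac1{F(R(\omega))}\le\mathbb E_tF(-R(\omega))\le\exp\Big(-\eta_j\langle\ell_t,\zeta_t(\omega)\rangle+\frac{\eta_j^2V_t(\omega)}2\Big).$$

By antisymmetry of $\zeta_{ab}$, the $q_t$-average of $\zeta_t$ over the children of any node is zero. The normalizer $Z$ in line 3 of the algorithm therefore satisfies $\mathbb E_tZ\le\exp(\eta_j^2\bar V_t(\omega^-)/2)$.

Since $q_t(\omega)/\tilde p_t(\omega)=Z/F(R(\omega))$, Cauchy–Schwarz gives
$$\mathbb E_t\sqrt{\frac{q_t(\omega)}{\tilde p_t(\omega)}}\le\exp\Big(\frac{\eta_j}2\big[\beta_t(\omega)-\langle\ell_t,\zeta_t(\omega)\rangle\big]\Big).$$
So for fixed $\omega$ and $I$, the exponential of half the sum defining $Y$ has expectation at most one. There are at most $JN^JT^2=e^L$ pairs $(\omega,I)$. Thus $\mathbb Ee^{Y/2}\le e^L$, and Jensen's inequality finishes the proof. ∎

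### B.4 Proof of Theorem 4

Line 4 of the algorithm ensures $p_t(\omega)\ge1/(NT)$ and $\tilde p_t(\omega)\le p_{t+1}(\omega)/(1-1/T)$. For every node and interval, telescoping gives
$$\sum_{t\in I}\log\frac{\tilde p_t(\omega)}{p_t(\omega)}\le\log(4NT)\le2L.\tag{11}$$

Apply the definition of $Y$ on every piece. There are at most $2^j$ pieces of level $j$, and $2^j/\eta_j=1/\eta$. Using Lemma 8 and then (11), we obtain
$$\begin{aligned}\sum_{t,j}\langle\ell_t,\zeta_t(\omega_{t,j})\rangle&\le\frac{JY}\eta+\sum_{t,j}\Big[\beta_t(\omega_{t,j})+\frac1{\eta_j}\log\frac{\tilde p_t(\omega_{t,j})}{q_t(\omega_{t,j})}\Big]\\&\le\frac{JY}\eta+96\,\eta S_\gamma JdT+\sum_{t,j}\frac1{\eta_j}\log\frac{\tilde p_t(\omega_{t,j})}{p_t(\omega_{t,j})}\\&\le\frac{J(Y+2L)}\eta+96\,\eta S_\gamma JdT.\end{aligned}$$

The last bound does not depend on the comparator, and $\sum_t\langle\ell_t,x_t-\mathbb E_tx_t\rangle$ has mean zero. By (10) and Lemma 9,
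$$\mathbb E[\mathrm{Reg}]\le6J\gamma T+3\sqrt{S_\gamma T}+\frac{4JL}\eta+96\,\eta S_\gamma JdT.$$
With the stated $\eta$, the last two terms total at most $40J\sqrt{dLS_\gamma T}$. Since $L\ge1$, the first claim follows. Taking the infimum over $\gamma$ gives the second. ∎

## Appendix C: Omitted Details for Section 5

### C.1 Proof of Corollary 5

Here $N\le2$, $S_\gamma=S\,h_\gamma(a,b)$ and $z=se_2$. Also $y=(1-\delta)e_1$ for some $\delta\in[s^p/2,\ s^p]$.

With probability $\lambda=\min\{1,\delta+\gamma\}$, play $\pm e_2$ with a uniform sign and $W=\pm s/\lambda$. Otherwise play $e_1$ with $W=0$. This experiment is feasible, and $\lambda\ge(s^p+\gamma)/2$.

On the ball, $x_2^2\le|x_2|^p\le1-|x_1|^p\le2(1-x_1)$. So $v=e_2$ and $A(x)=2(1-x_1)$ form a certificate. Together these give
$$\frac{(s-\gamma)_+^2}{2(s^p+\gamma)}\le h_\gamma(a,b)\le\frac{2s^2}{s^p+\gamma}.$$

Thus $h_\gamma$ has order $\min\{s^{2-p},s^2/\gamma\}$ for $\gamma\le s/2$, and it vanishes for $\gamma\ge s$. Minimizing in (1) gives the three stated terms, at $\gamma\to0$, $\gamma=(s^2S/T)^{1/3}$ and $\gamma=s$ respectively. Now apply (2). ∎

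### C.2 Proof of Corollary 6

Constants may depend on $\mathcal X$. We verify two conditions, with $k=\infty$ for polytopes and $k=2$ for curved domains.

- **(U)** For all $\gamma\in(0,1]$ and all pairs, $h_\gamma(a,b)\le C\gamma^{-1/k}\|a-b\|$.
- **(L)** For all small $\gamma$, some pair has $h_\gamma(a,b)\ge c$ and $\|a-b\|\le C\gamma^{1/k}$.

Under these conditions, $S_\gamma$ and its oblivious version are $O(P\gamma^{-1/k})$, with a matching lower bound for small $\gamma$. Hence $\Phi$ and $\Phi^{\rm obl}$ both have order $T(P/T)^{1/(2+1/k)}$. Since $N\le(1+4T/P)^d$, Theorems 3 and 4 then give the stated rates.

By Lemma 1(a), every domain satisfies (U) with $k=2$ and (L) with $k=\infty$. This proves the last sentence of the corollary.

**Polytopes.** Triangulate $\mathcal X$. Barycentric coordinates give a Lipschitz map $a\mapsto\pi_a$, where $\pi_a$ has mean $a$. Lemma 1(b) gives (U).

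**Curved domains.** Let the tangent balls at $x_0$ have radii $r\le R$. Let $n_0$ be the outer unit normal and $e$ a unit tangent vector. For symmetric and flat domains alike, $x_0$ and $e$ are linearly independent. So we can choose $v$ with $\langle v,x_0\rangle=0$ and $\langle v,e\rangle=1$.

The outer ball gives $\|x-x_0\|_2^2\le2R\langle n_0,x_0-x\rangle$ on $\mathcal X$. Thus $A(x)=2R\|v\|_2^2\langle n_0,x_0-x\rangle$ completes a certificate.

For $\gamma\le r^2$, the two points $x_0\pm\sqrt\gamma\,e-(\gamma/r)n_0$ lie in the inner ball. They have $\langle v,z\rangle=\sqrt\gamma$ and $A(y)=O(\gamma)$. Lemma 2 gives (L).

**The domains $\mathcal X_k$.** Let $i_0\ge1$ be the least integer with $2^{-ki_0}\le\gamma$. Put $s=2^{-i_0}$, so that $s\le\gamma^{1/k}\le2s$.

Let $Q$ be the polygon spanned by the generating points with $i\le i_0$. It contains $[-s,s]\times[-(1-s^k),1-s^k]$, and hence contains $(1-\gamma)\mathcal X_k$. Triangulate $Q$ from the origin.

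Consecutive vertices with indices $i$ and $i+1$ have determinant at least $2^{-i-2}$ in absolute value. For each of the two horizontal edges, the determinant is at least $s$ in absolute value. Every triangle therefore has area $\Omega(s)$ and bounded diameter, so barycentric coordinates are $O(1/s)$-Lipschitz. Applying Lemma 1(b) to the coordinates of $(1-\gamma)a$ and $(1-\gamma)b$ gives (U).

On $\mathcal X_k$ we have $|x_1|^k\le1-x_2$. So $v=e_1$ and $A(x)=s^2+s^{2-k}(1-x_2)$ form a certificate. For the pair $(\pm s,1-s^k)$, Lemma 2 gives
$$h_\gamma\ge\frac{(s-\gamma)_+^2}{(2+2^k)s^2}.$$
Since $\gamma/s\to0$ as $\gamma\to0$, this proves (L). ∎

### C.3 Proof of Corollary 7

Always playing $e_1$ has regret at most $2\delta T=2T^{2/3}$.

For the lower bound, take $a=e_1$ and the certificate $v=-e_2$, $A(x)=x_2$. It gives $h_\gamma\ge\delta/12$ for $\gamma\le\delta/4$. With $P=T^{2/3}$, this yields
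$$\Phi\ge\min\Big\{\frac{\delta T}4,\ \sqrt{\frac{\delta PT}{12}}\Big\}=\frac{T^{2/3}}4,$$
and Theorem 3 applies.

For oblivious adversaries we use the main theorem of M. Zhang (2026). For $K$ arms and oblivious losses in $[0,1]$, it gives one algorithm with expected regret $O(\sqrt{(S+1)KT}\log^4T)$ against every arm sequence with at most $S$ switches, simultaneously for all $S$. Rescaling covers losses in $[-1,1]$.

Each of our comparators is a mixture of the constant arm $e_1$, with weight $1-\delta$, and an arm sequence with at most $P$ switches, with weight $\delta$. By linearity, the regret is $\tilde O(\sqrt T+\delta\sqrt{PT})=\tilde O(\sqrt T)$. ∎
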